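# A Short Proof of Salako's Conservative Bayesian Bounds for Binary Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reliability claims for a classifier often rest on a prior distribution that can be only partly justified. Suppose failures follow a Bernoulli process with unknown parameter $U$, testing yields $k>0$ failures and $r>0$ successes, and all that is known about the prior is the probability $\mu>0$ it gave to this record. Salako (2020) showed that the extreme values of the posterior mean of $U$ are the roots of $u^k(1-u)^r=\mu$ in $(0,1)$, attained by single-point priors. We prove this with one application of Jensen's inequality, to the reciprocal of the likelihood. Both bounds, and the uniqueness of both extremal priors, come from the same line. We also give short proofs of the accompanying bounds on failure-free operation and of the trade-off between loss-size and reliability.

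**Keywords:** reliability assessment, binary classification, conservative Bayesian inference, Jensen's inequality

## 1 Introduction

When a classifier protects a patient, a vehicle or a network, its assessor needs to know how bad its reliability could be, given the evidence. *Conservative Bayesian inference* (CBI) answers by taking the worst posterior conclusion over all priors that fit the evidence. This is an optimisation over an infinite-dimensional set, and an assessor who relies on its solution should be able to check it.

The main CBI theorem of Salako [6], Propositions 1 and 2 of that paper, solves such a problem. Its proof can be made very short. Let $g(u)=u^k(1-u)^r$ be the likelihood, with $k,r>0$. Take any prior with $\mathbb E[g(U)]=\mu>0$, and let $m$ be its posterior mean. Since $1/g$ is convex, and Bayes' rule multiplies the prior by $g/\mu$,

$$\frac1{g(m)}\;\leqslant\;\mathbb E\!\left[\frac1{g(U)}\,\middle|\,\text{data}\right]\;\leqslant\;\frac1\mu .$$

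Thus $g(m)\geqslant\mu$, which places $m$ between the roots of $g=\mu$. Our contributions are:

1. A complete proof along these lines, for all priors on $[0,1]$, all real $k,r>0$ and all feasible $\mu>0$. It shows that the extremal priors are unique as probability measures;
2. A one-line deduction of Salako's bounds on the probability of $n$ further successes;
3. A direct derivation of Salako's loss-size/reliability trade-off, for losses normalised to $[0,1]$.

Section 2 discusses earlier work and section 3 fixes the model. Sections 4 and 5 state the trade-off and the Bayesian bounds, and section 6 concludes. All proofs are in section 7, the main one being appendix B. No result of [6] is assumed.

## 2 Context and Related Work

CBI goes back to Bishop *et al.* [3], and is closely related to robust Bayesian analysis. A standard way to optimise over priors under moment constraints is to reduce first to priors with few atoms. Betrò *et al.* [1] do this using Winkler's description of the extreme points of moment sets [11]. Recently, Salako and Muhammad [7, 8] have combined finite-support reductions with fixed-point conditions that locate the atoms.

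For the present problem, such a reduction leaves priors with at most two atoms (see [8, Proposition 2.2]). One must then optimise over two locations and a weight, and argue separately for uniqueness among all priors. These methods cover many problems that ours does not, but here none of their steps is needed. The original proofs for [6] occupy online appendices, with separate ones for the maximum and the minimum. We have not been able to consult those appendices, so we make no line-by-line comparison with them.

Our ingredients are classical. The posterior expectation of the reciprocal likelihood is the *harmonic mean identity* of Newton and Raftery [5], used there to estimate marginal likelihoods. We keep track of the prior mass at zeros of the likelihood, which turns that identity into an inequality.

The bound $g(m)\geqslant\mu$ can also be assembled from two known facts. The log marginal likelihood is the posterior mean log-likelihood minus a Kullback–Leibler divergence (see [4, section 3.5]). And, for a log-concave likelihood, the posterior mean log-likelihood is at most the log-likelihood at the posterior mean, as noted by Spiegelhalter *et al.* [9]. We therefore do not claim the bound as a new inequality. Our contribution is the observation that it settles Salako's problem completely, by a derivation needing one convexity step and no divergence. We know of no earlier proof of Salako's theorem by this route.

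The variance bound in section 4 is a case of the Bhatia–Davis inequality [2]. Related bounds on reliability, given a mean, appear in [10].

## 3 A Statistical Model of Classifier Failure

On each demand, a classifier incurs a loss $L$. This is $0$ for a correct response, $l\in(0,1)$ for a false positive, and $1$ for a false negative. Write $\theta=P(L=0)$ and $q=P(L=1)$.

For Bayesian assessment, the probability of failure is an unknown $U$, with a prior $F$ from the set $\mathcal D$ of all Borel probability measures on $[0,1]$. Given $U$, demands fail independently. A test record with $k$ failures and $r$ successes has likelihood

$$g(u)=u^k(1-u)^r .$$

Unless stated otherwise $k,r>0$; they need not be integers. Call $F$ *feasible* if $\mathbb E[g(U)]=\mu$, for a given $\mu\in(0,1)$. For such a prior, Bayes' rule gives

$$\mathbb E[h(U)\mid\text{data}]=\frac1\mu\int_{(0,1)}h(u)\,g(u)\,F(du) \tag{1}$$

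for measurable $h\geqslant0$ on $(0,1)$. The endpoints are omitted because $g(0)=g(1)=0$, so they carry no posterior mass.

Since $(\log g)'=k/u-r/(1-u)$, the continuous function $g$ increases strictly up to $\hat u=k/(k+r)$ and then decreases strictly. No prior is feasible if $\mu>g(\hat u)$, so assume $\mu\leqslant g(\hat u)$. Then $g=\mu$ has exactly one root $u_*$ in $[0,\hat u]$ and exactly one root $u^*$ in $[\hat u,1]$. Both lie in $(0,1)$, and

$$g(u)\geqslant\mu\iff u_*\leqslant u\leqslant u^* . \tag{2}$$

The roots coincide when $\mu=g(\hat u)$. We write $\delta_t$ for the single-point prior at $t$.

## 4 Extremes of the Loss-size vs Reliability Trade-off

Among classifiers with a common expected loss, greater reliability comes with a greater chance of the largest loss. Section 4 of [6] makes this precise as follows.

**Proposition A.** *Fix $\mathbb E[L]=e\in[0,1]$.*

*(i) Among distributions of $L$ on $\{0,l,1\}$, both $\theta$ and the variance $\mathbb V[L]$ increase strictly with $q$. The probabilities of $(0,l,1)$ that minimise all three are*

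$$\Big(1-\frac el,\ \frac el,\ 0\Big)\ \text{ if } e\leqslant l,\qquad \Big(0,\ \frac{1-e}{1-l},\ \frac{e-l}{1-l}\Big)\ \text{ if } e\geqslant l,$$

*and those that maximise all three are $(1-e,\,0,\,e)$.*

*(ii) Among all distributions of $L$ on $[0,1]$, we have $\theta\leqslant1-e$, $q\leqslant e$ and $\mathbb V[L]\leqslant e(1-e)$. Each is an equality exactly when $L\in\{0,1\}$ almost surely.*

The proof is in appendix A. It is not needed for the next section.

## 5 Conservative Bayesian Assessment

The posterior probability that the next demand fails is $\mathbb E[U\mid\text{data}]$. The main theorem, stated as Propositions 1 and 2 as in [6], gives its worst and best values.

**Proposition 1.** *For $k,r>0$ and $0<\mu\leqslant g(\hat u)$,*

$$\underset{F\in\mathcal D}{\text{maximise}}\ \ \mathbb E[U\mid\text{data}]\qquad\text{subject to}\quad\mathbb E[U^k(1-U)^r]=\mu .$$

**Solution:** The maximum is $u^*$. It is attained by $F^*=\delta_{u^*}$ and by no other feasible prior (appendix B). ■

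**Proposition 2.** *For $k,r>0$ and $0<\mu\leqslant g(\hat u)$,*

$$\underset{F\in\mathcal D}{\text{minimise}}\ \ \mathbb E[U\mid\text{data}]\qquad\text{subject to}\quad\mathbb E[U^k(1-U)^r]=\mu .$$

**Solution:** The minimum is $u_*$. It is attained by $F_*=\delta_{u_*}$ and by no other feasible prior (appendix B). ■

Every value $t$ between these extremes also occurs. By (2), a prior may put mass $\mu/g(t)$ at $t$ and the rest at $0$. This prior is feasible, and its posterior is $\delta_t$. So the possible posterior means are precisely the parameter values whose likelihood is at least $\mu$.

The same bounds control longer runs of successes.

**Corollary 1.** *Under the assumptions of Propositions 1 and 2, for every feasible prior and every $n\geqslant1$,*

$$(1-u^*)^n\;\leqslant\;\mathbb E[(1-U)^n\mid\text{data}]\;\leqslant\;1-u_* .$$

*The lower bound is attained by $F^*$ and by no other feasible prior.*

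Appendix C proves this, and treats the limiting cases in which $k$ or $r$ is zero.

## 6 Conclusions

Fixing the prior mean of the likelihood bounds the posterior mean of its reciprocal. That reciprocal is convex, so the bound passes to the posterior mean of $U$. This explains why one equation gives both the conservative and the optimistic estimate. It also explains why the extremal priors are single points: they are the equality case of Jensen's inequality.

The argument depends on the constraint being the probability of the observed record. For other kinds of prior evidence, the general methods of [1, 7, 8] remain appropriate.

## 7 Appendices

We use *Jensen's inequality* in the following form. Let $\varphi$ be convex on an open interval containing the values of $X$, with $X$ and $\varphi(X)$ integrable. Then $\varphi(\mathbb E[X])\leqslant\mathbb E[\varphi(X)]$. If $\varphi$ is strictly convex, equality forces $X$ to be almost surely constant.

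### A. Proof of Proposition A

(i) Given $q$, the mean determines $P(L=l)=(e-q)/l$. Hence

$$\theta=1-\frac el+\frac{1-l}{l}\,q,\qquad \mathbb V[L]=e(l-e)+(1-l)\,q ,$$

and both increase strictly with $q$. The three probabilities are non-negative exactly when $\max\{0,\frac{e-l}{1-l}\}\leqslant q\leqslant e$. The ends of this interval give the stated distributions.

(ii) Take expectations in $L\leqslant\mathbf 1_{L>0}$, $\ \mathbf 1_{L=1}\leqslant L$ and $L^2\leqslant L$. Each of these is strict exactly when $0<L<1$. ■

### B. Proof of Propositions 1 and 2

Let $F$ be feasible, with posterior mean $m$. The posterior is concentrated on $(0,1)$, so $m\in(0,1)$. On this interval

$$1/g(u)=\exp\big(-k\log u-r\log(1-u)\big)$$

is strictly convex, being the exponential of a strictly convex function. Jensen's inequality under the posterior, followed by (1) with $h=1/g$, gives

$$\frac1{g(m)}\;\leqslant\;\mathbb E\!\left[\frac1{g(U)}\,\middle|\,\text{data}\right]\;=\;\frac{F\big((0,1)\big)}{\mu}\;\leqslant\;\frac1\mu . \tag{3}$$

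So $g(m)\geqslant\mu$, and $u_*\leqslant m\leqslant u^*$ by (2). The priors $\delta_{u_*}$ and $\delta_{u^*}$ are feasible and unchanged by updating, so they attain these bounds.

Conversely, if $m$ is $u_*$ or $u^*$, then $g(m)=\mu$ and both inequalities in (3) are equalities. The first makes the posterior $\delta_m$. As $g>0$ on $(0,1)$, the prior then has no mass on $(0,1)\setminus\{m\}$. The second leaves no prior mass at $0$ or $1$. Hence $F=\delta_m$. ■

### C. Proof of Corollary 1, and Limiting Cases

For $n\geqslant1$, the function $(1-u)^n$ is convex on $(0,1)$ and at most $1-u$. By Jensen's inequality and appendix B,

$$(1-u^*)^n\leqslant(1-m)^n\leqslant\mathbb E[(1-U)^n\mid\text{data}]\leqslant1-m\leqslant1-u_* .$$

The prior $F^*$ attains the lower bound. Any feasible prior attaining it has $m=u^*$, and so equals $F^*$. ■

The limiting cases of Proposition 1 listed in [6] are as follows.

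- If $k=0<r$ and $0<\mu<1$, the posterior is concentrated on $[0,1)$ and $(1-u)^{-r}$ is convex for $u<1$. As in (3), $(1-m)^{-r}\leqslant F([0,1))/\mu\leqslant1/\mu$. Thus $m\leqslant1-\mu^{1/r}$, with equality for the single-point prior at that value.
- If $r=0<k$ and $0<\mu<1$, the maximum is $1$. It is attained by the two-point prior $\mu\delta_1+(1-\mu)\delta_0$.
- If $k=r=0$, then $\mu=1$, every prior is feasible, and $\delta_1$ attains the maximum $1$.
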